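# On the Optimal Error Probability of Large-Field Streaming Codes in Multi-Hop Erasure Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how reliable a streaming code with decoding delay $\Delta$ can be on a line of $L$ i.i.d. packet erasure links without feedback. The network is fixed, the rate is below capacity, the field is large, and coefficient headers are not counted. Huang et al. recently analyzed Random Linear Streaming Codes (RLSCs) in this model, with relays that mix everything they have received into every packet. We show that relays can do better by detaining symbols on purpose. Every code has error probability $\Omega(\Delta^{-3/2}e^{-E\Delta})$, where $E$ is the smallest sphere-packing exponent of a single hop. Firstly, we construct a code that attains the exponent $E$ on every such network. It meets the lower bound up to a constant factor on every two-hop network and on every network with a unique worst hop. Secondly, another code meets the bound up to a constant factor whenever the packet lengths are equal, however many hops tie for worst. Thirdly, RLSCs exceed the optimum by a factor $\Theta(\Delta^{L-1})$ on $L$ identical hops, and with unequal packet lengths their exponent can be an arbitrarily small fraction of $E$. When unequal packet lengths occur together with exact ties, a factor of at most $\Delta^{L-2}$ remains between our bounds.

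**Index Terms.** Streaming codes, multi-hop relay networks, error exponent, traffic shaping, large finite field.

## I. Introduction

A streaming code must deliver each message within a fixed number of timeslots of its arrival. When the route has several hops, all of them share this delay budget. We ask how much reliability the sharing must cost.

### A. Streaming Codes for Adversarial Channels

Martinian and Sundberg [1] introduced streaming codes for burst erasures on one link. Fong et al. [2] treated two hops by symbol-wise decode-and-forward, and relays that adapt to the observed erasures were developed in [3], [4]. These codes correct a prescribed family of erasure patterns. They do not determine the least error probability under random erasures.

### B. Point-to-Point Streaming Codes for Stochastic Channels

On one erasure link without feedback, the error exponent with respect to delay is at most the sphere-packing exponent, by the argument of Pinsker [5] and Sahai [6]. Su et al. [7] computed the error probability of large-field RLSCs from Martinian's information debt [8]. They later showed that it has order $\Delta^{-3/2}e^{-E\Delta}$ when the encoder memory is unbounded [9].

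### C. Multi-Hop Codes for Stochastic Channels

For a single block of data, the ranks under random linear network coding evolve as queues in tandem [10], [11]. Ogbe, Wang and Love [12] asked when a line of channels can carry a block with the exponent of its bottleneck. They gave schemes for a bottleneck in the last hop, and for networks with stop feedback.

The closest work is that of Huang et al. [13], whose model we use. Their relays forward random combinations of their whole memory, and their analysis tracks the source symbols that erasures leave "detained" at each node. It does not compare RLSCs with the best possible code.

### D. Challenges and Our Contributions

A hop that recovers from a bad period passes a burst to the next hop. This causes two difficulties. (1) With unequal packet lengths, a short outage on one hop can keep the next hop busy for a long time, which lowers the exponent. (2) With identical hops, a bad period of length $\Delta$ can be divided among the hops in about $\Delta^{L-1}$ ways, and each division is about as harmful to an RLSC as a single bad hop.

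We overcome both by letting relays hold back fresh symbols, in particular just before the deadline of a message that reached them late. Let $p_e^*(\Delta)$ be the optimal error probability in the large-field model of Section II. A short combination of known arguments gives $p_e^*(\Delta)=\Omega(\Delta^{-3/2}e^{-E\Delta})$ (Theorem 1). Our contributions, for a fixed network and $\Delta\to\infty$, are as follows.

- First, for arbitrary packet lengths, a paced decode-and-forward code attains the exponent $E$. It gives $p_e^*(\Delta)=\Theta(\Delta^{-3/2}e^{-E\Delta})$ if at most one hop other than the first has exponent $E$ (Theorem 2). This covers all two-hop networks.
- Second, for equal packet lengths, RLSCs with short and suitably timed detentions give the same order for any number of worst hops (Theorem 3).
- Third, plain RLSCs lose a factor $\Theta(\Delta^{L-1})$ on identical hops. With unequal packet lengths they can lose an arbitrarily large factor in the exponent (Theorem 4).

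Where the orders match, the whole network reaches any small target error probability with only a bounded number of timeslots more than its worst hop would need alone.

Section II gives the model, Section III the lower bound, and Section IV the error event. Sections V and VI present the two codes, and Section VII compares them with RLSCs. Section VIII concludes.

*Notations:* $[a,b]$ and $(a,b]$ are integer intervals, $x^+=\max(x,0)$, and $\mathbf s(a:b)$ lists $\mathbf s(a),\dots,\mathbf s(b)$. The positive constants $c,C$ depend only on the network and may change from line to line.

## II. System Model and Definitions

**Network:** The nodes are the source $r_0$, the relays $r_1,\dots,r_{L-1}$ and the destination $r_L$. In timeslot $t\ge1$, an independent uniform message $\mathbf s(t)\in\mathbb F^K$ arrives at $r_0$. For $l=0,\dots,L-1$ in turn, $r_l$ then sends $\mathbf x_l(t)\in\mathbb F^{N_l}$ over hop $l$ to $r_{l+1}$. The packet is delivered ($e_l(t)=0$) with probability $q_l\in(0,1)$ and is otherwise erased ($e_l(t)=1$). All erasures are independent, and $K<N_lq_l$ for every $l$.

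**Encoders and Decoder:** Each packet is an arbitrary function of common randomness and of what its sender has received so far. There is no feedback. The destination estimates $\mathbf s(t)$ in timeslot $t+\Delta$.

The decoder in [13] knows the coefficients of its received symbols. We likewise allow each packet a free header, which may depend only on the common randomness and on the erasures so far on earlier hops. For a fixed horizon, its length need not grow with $|\mathbb F|$.

**Definition 1.** The error probability of a family of codes is
$$p_e=\lim_{T\to\infty}\lim_{|\mathbb F|\to\infty}\frac1T\sum_{t=1}^T\Pr\big(\hat{\mathbf s}(t)\ne\mathbf s(t)\big),$$
and $p_e^*(\Delta)$ is its infimum. Our lower bounds hold for the lower limits, and our upper bounds for the upper limits.

**Definition 2.** With $R_l=K/N_l$, let
$$E_l=R_l\ln\frac{R_l}{q_l}+(1-R_l)\ln\frac{1-R_l}{1-q_l},\qquad E=\min_lE_l,\qquad g(y)=(1+y)^{-3/2}e^{-Ey}.$$
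Hop $l$ is a *bottleneck* if $E_l=E$.

## III. A Lower Bound for All Streaming Codes

The following benchmark combines the feedforward decoder of [5], [6] with periodic erasure patterns of the kind used in [1].

**Theorem 1.** For every network of Section II, $p_e^*(\Delta)\ge c\,g(\Delta)$.

*Proof:* Fix a bottleneck $l$. Put $n=\Delta+1$ and $k=\lceil Kn/N_l\rceil-1$, so that $N_lk\le Kn-1$. Let $\Xi$ consist of the common randomness and the erasures of all other hops. Given $\Xi$, each $\mathbf x_l(j)$ is a function of $\mathbf s(1:j)$.

For a delivery pattern $w$ of hop $l$ on $[t,t+\Delta]$, let $\epsilon_t(w)$ be the conditional error probability of $\mathbf s(t)$, and let $\mathbf X_{t,w}$ be the packets that $w$ delivers. The estimate is a function of $\Xi$, $\mathbf s(1:t-1)$, $\mathbf X_{t,w}$ and the earlier erasures of hop $l$. Those erasures are independent of the messages and of $\Xi$. With entropy measured in field symbols, Fano's inequality gives
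$$H\big(\mathbf s(t)\mid\Xi,\mathbf s(1:t-1),\mathbf X_{t,w}\big)\le K\epsilon_t(w)+1/\log_2|\mathbb F|.$$

Take a set $A$ of $k$ residues modulo $n$. Let $\mathbf X_A$ be the packets $\mathbf x_l(j)$ with $j\le T+\Delta$ and $j\bmod n\in A$. Let $w_t$ be the pattern that $A$ induces on $[t,t+\Delta]$. By the chain rule,
$$\frac Tn-2N_lk\le H\big(\mathbf s(1:T)\mid\Xi,\mathbf X_A\big)\le K\sum_{t=1}^T\epsilon_t(w_t)+\frac{T}{\log_2|\mathbb F|}.$$
If $A$ is uniformly random, each $w_t$ is uniform among the patterns with $k$ deliveries. Hence $p_e\ge\Pr(\mathrm{Bin}(n,q_l)=k)/(Kn)$, and Stirling's formula completes the proof. ∎

## IV. Characterization of the Error Event with Detaining Relays

Identify a linear combination of source symbols with its coefficient vector. Let $S(t)$ be the span of the unit vectors of $\mathbf s(1:t)$. Let $V_l(t)$ be the space known to $r_l$ in timeslot $t$, so $V_0(t)=S(t)$.

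**Definition 3.** In a *gated RLSC*, each relay keeps an *admitted space* $U_l(t)\subseteq V_l(t)$ that is nondecreasing in $t$. The source uses $U_0(t)=S(t)$. Every transmitted symbol combines a spanning list of $U_l(t)$ with independent uniform nonzero coefficients. Hop $l$ is *clear* at $t$ if $V_{l+1}(t)=U_l(t)$, which holds at $t=0$.

The RLSC of [13] is the case $U_l=V_l$. Part (a) below is the rank recursion familiar from [10], [11].

**Proposition 1.** Over any fixed horizon, the following hold with probability $1-O(1/|\mathbb F|)$.

(a) $\dim V_{l+1}(t)=\min\{\dim V_{l+1}(t-1)+N_l(1-e_l(t)),\ \dim U_l(t)\}$.

(b) If $\sigma\le t$ is the last time at which hop $l$ is clear, then $V_{l+1}(t)$ and $U_l(\sigma)$ contain the same unit vectors.

*Proof:* Reveal the received vectors one at a time. A new vector $v$ lies in a given proper subspace of $U=U_l(t)$ with probability at most $1/(|\mathbb F|-1)$. Applying this to the receiver's current space $V$ gives (a).

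In a timeslot that does not end clear, $\dim U-\dim V\ge2$ before each reception. A unit vector $e\notin V$ can enter the space only if $v\in(V+\langle e\rangle)\cap U$, which is then a proper subspace of $U$. A union bound gives (b). ∎

Since $|\mathbb F|\to\infty$ first, we assume (a) and (b) from now on. In all our codes, $U_l(t)$ equals $S(j)$ or $V_l(j)$ for some $j\le t$. By induction, the symbols that $r_l$ can decode therefore form a prefix $\mathbf s(1:P_l(t))$. Define the *age* and the *debt*
$$a_l(t)=t-P_l(t),\qquad I_l(t)=Kt-\dim V_l(t)\ge0.$$
Define $\bar a_l(t)$ like $a_l(t)$, with $U_l$ in place of $V_l$. These quantities depend only on the erasures of hops $0,\dots,l-1$ up to time $t$. The message $\mathbf s(t)$ misses its deadline exactly when $a_L(t+\Delta)>\Delta$.

Give the *cell* $(l,t)$ the weight $\xi_l(t)=K-N_l(1-e_l(t))$, and write $W_l(a,b]=\sum_{a<t\le b}\xi_l(t)$. With $\sigma$ as in (b),
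$$a_{l+1}(t)=t-\sigma+\bar a_l(\sigma),\tag{1}$$
$$I_{l+1}(j)=K\sigma-\dim U_l(\sigma)+W_l(\sigma,j]\quad\text{for }j\in[\sigma,t],\tag{2}$$
$$W_l(\sigma,t]\ge-K\bar a_l(\sigma).\tag{3}$$

*Remark 1.* We do not use the debt recursion of [13], which counts every symbol delivered on the last hop as a new equation. Take $L=2$, $K=1$, $N_0=2$, $N_1=3$, and let both hops first succeed in timeslot 3. That recursion declares three source symbols decoded, although only two symbols have crossed the first hop.

To *tilt* a cell of hop $l$ is to change its delivery probability to $R_l$, which makes its weight centered. We write $Q$ for probabilities after tilting. For one cell,
$$\frac{d\Pr}{dQ}=e^{-E_l-\theta_l\xi},\qquad\theta_l=\frac1{N_l}\ln\frac{q_l(1-R_l)}{(1-q_l)R_l}>0.\tag{4}$$

**Lemma 1.** Let $Y_0=0,Y_1,\dots,Y_n$ be the partial sums of $n$ independent weights of hop $l$. Fix $\gamma\ge0$. For $r\ge0$, let $\mathcal B_r$ be the event that $Y_j\ge-r-\gamma\ln(1+\min(j,n-j))$ for all $j\in[0,n]$. With constants that may also depend on $\gamma$:

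(a) $\Pr(Y_n\ge h)\le e^{-E_ln-\theta_lh}$ for every real $h$.

(b) $Q(\mathcal B_r,\ Y_n\le h)\le C(1+r+h)^4(1+n)^{-3/2}$ for $h\ge0$.

(c) $\Pr(\mathcal B_r)\le Ce^{2\theta_lr}(1+n)^{-3/2}e^{-E_ln}$.

(d) $Q(Y_1,\dots,Y_n>0,\ Y_n\le N_l)\ge cn^{-3/2}$ for $n\ge1$.

These are ballot estimates of a standard kind, and the use of a logarithmic barrier goes back to Bramson [14]. Appendix A gives a proof.

## V. Paced Decode-and-Forward for Arbitrary Packet Lengths

In the first code a relay admits only decoded messages, and it recovers from a delay along a prescribed profile. The rule is a variant of the greedy shaper of network calculus [15]. What matters here is the choice of profile.

Fix $\delta\in(0,E/4]$ such that $E_l\ge E+3\delta$ for every hop that is not a bottleneck. Put $\theta=\max_l\theta_l$, $\eta=\delta/(2\theta K)$, $\gamma=1+4/E$ and $z_0=\lceil4\theta K/\delta\rceil$.

**Definition 4.** Relay $r_l$ uses $U_l(t)=S(t-d_l(t))$, where
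$$d_l(t)=\max_{0\le v\le t}\big\lceil a_l(v)-\varphi_{a_l(v)}(t-v)\big\rceil.\tag{5}$$
The profile $\varphi_y$ depends on the outgoing hop $l$.

1. If it is not a bottleneck, $\varphi_y(k)=\eta k$.
2. If it is a bottleneck other than the last one, $\varphi_y(k)=k/\Delta$.
3. If it is the last bottleneck, then with $z=\max(\Delta-y,z_0)$,
$$\varphi_y(k)=\frac kz+\gamma\ln\Big(1+\frac{\operatorname{dist}(k,z\mathbb Z)}{\gamma}\Big).$$

Each profile is subadditive, vanishes at $0$, and satisfies $\varphi_y(k+1)\ge\varphi_y(k)-1$. Thus $d_l(t)\ge a_l(t)$. Since $a_l(t+1)\le a_l(t)+1$, also $d_l(t+1)\le d_l(t)+1$. So $U_l$ is a valid admitted space, and $\bar a_l=d_l$.

The third profile has the following meaning. When the age is $y$, the oldest missing message has about $z$ timeslots left. The relay may catch up a little during this time, but it falls back to a lag of $y-1$ when the time expires. The message thus competes with almost no extra traffic. The logarithmic dips in between ensure that only boundedly many messages are as exposed as the oldest one.

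**Proposition 2.** Let $f_l(y)=\sup_t\Pr(a_l(t)\ge y)$. For $l\ge1$, let $\pi_y(n)$ be the probability that $W_l(0,j]\ge-K(1+\varphi_y(j))$ for all $j\in[0,n]$. Then
$$f_{l+1}(w)\le\sum_{y,k,n\ge0}f_l(y)\,\pi_y(n)\,\mathbf 1\{y+n+1-\varphi_y(k)\ge w\}.\tag{6}$$

*Proof:* Let $\sigma=t-n$ be the last clear time of hop $l$ up to $t$. Let $v=\sigma-k$ attain the maximum in (5) at time $\sigma$, and put $y=a_l(v)$. By (1), $a_{l+1}(t)\le n+y-\varphi_y(k)+1$.

For $j\le n$ we have $I_{l+1}(\sigma+j)\ge Kd_l(\sigma+j)$. Use (2), the same $v$ in (5), and subadditivity:
$$W_l(\sigma,\sigma+j]\ge K\big(d_l(\sigma+j)-d_l(\sigma)\big)\ge-K(1+\varphi_y(j)).$$
For fixed $y,k,n$, the inequality between the outer terms concerns only hop $l$. It is therefore independent of the event $a_l(v)=y$, and a union bound gives (6). ∎

Let $E'=E-2\theta K/\Delta$ and $\omega(x)=e^{-Ex+\delta|x|}$. We use two tail shapes:
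$$g_1(w)=(1+|w|)^{-3/2}e^{-E'w},\qquad g_2(w)=g(\Delta)\,\omega(w-\Delta).$$

**Lemma 2.** For large $\Delta$, we have $f_1\le Cg_1$. For $l\ge1$ and any $\Lambda>0$:

1. Under profile 1, $f_l\le\Lambda g_i$ implies $f_{l+1}\le C\Lambda g_i$, for $i=1,2$.
2. Under profile 2, $f_l\le\Lambda g_1$ implies $f_{l+1}\le C\Delta\Lambda g_1$.
3. Under profile 3, $f_l\le\Lambda g_1$ implies $f_{l+1}\le C\Lambda g_2$.

The proof is in Appendix B.

**Theorem 2.** For a network of Section II, let $b$ be the number of bottlenecks among hops $1,\dots,L-1$. For large $\Delta$, the code of Definition 4 has
$$p_e\le C\Delta^{(b-1)^+}g(\Delta).$$
Hence $-\Delta^{-1}\ln p_e^*(\Delta)\to E$ for every such network. If $b\le1$, and in particular if $L=2$ or the bottleneck is unique, then $p_e^*(\Delta)=\Theta(\Delta^{-3/2}e^{-E\Delta})$.

*Proof:* Apply Lemma 2 hop by hop. Profile 2 is used $(b-1)^+$ times, and only profile 1 can follow profile 3. Finally, $p_e\le f_L(\Delta)$, and both $g_1(\Delta)$ and $g_2(\Delta)$ are at most $Cg(\Delta)$. Theorem 1 gives the lower bound. ∎

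## VI. Detention Before Deadlines for Equal Packet Lengths

For $L\ge3$ identical hops, Theorem 2 leaves a factor $\Delta^{L-2}$. The second code removes it by forwarding undecoded equations.

**Definition 5.** Let $\Delta\ge64$. Let $\lambda_l(i)=\min\{j\ge0:P_l(i+j)\ge i\}$ be the delay with which relay $r_l$ can decode $\mathbf s(i)$. In place of (5), put
$$d_l(t)=\max_{i\ge1}\Big(\Big\lfloor\sqrt{\min(\lambda_l(i),\Delta/8)}\Big\rfloor-|t-i-\Delta|\Big)^+.\tag{7}$$
Timeslot $v$ is *urgent* at $r_l$ if $a_l(v-1)\ge\Delta/2$. Let $\tau_l(t)$ be the larger of $t-d_l(t)$ and the last urgent timeslot up to $t$, if there is one. The relay uses $U_l(t)=V_l(\tau_l(t))$. For the source, $\tau_0(t)=t$.

The function $d_l$ is 1-Lipschitz and at most $\sqrt\Delta$. Its value at $t$ is determined by time $t-3\Delta/4$. So the rule is causal and $U_l$ is nondecreasing.

In words, a relay that decoded a message $\lambda$ timeslots late withholds its newest $\sqrt\lambda$ timeslots of input at that message's deadline. This lets the later hops clear in time. The detention is cancelled if the relay is itself far behind.

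**Lemma 3.** On identical hops, uniformly in $t$ and $\Delta$, this code satisfies
$$\Pr(a_l(t)\ge y)\le Ce^{-c_0y},\qquad\Pr(d_l(t)\ge k)\le Ce^{-c_0k^2},$$
where $c_0>0$ depends only on the network.

**Lemma 4.** On identical hops and for large $\Delta$, this code satisfies $\Pr(a_L(u)>\Delta)\le Cg(\Delta)$ for every $u$.

Both lemmas are proved in Appendix C. The main step is to show that an error which is not almost entirely due to one hop has become unlikely.

**Theorem 3.** Suppose that, in a network of Section II, one hop has both the smallest packet length and the smallest delivery probability. This holds whenever all packet lengths are equal. Then $p_e^*(\Delta)=\Theta(\Delta^{-3/2}e^{-E\Delta})$.

*Proof:* Let that hop have parameters $(N,q)$. It is a bottleneck, since $E_l$ increases with $N_l$ and with $q_l$. On each hop $l$, use only $N$ symbols and discard each delivered packet with probability $1-q/q_l$. The hops are now identical, so Lemma 4 and Theorem 1 apply. ∎

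## VII. Comparison with RLSCs

**Theorem 4.** Let $p_e^{\rm RL}(\Delta)$ be the error probability of the RLSC of [13].

(a) On $L\ge2$ identical hops, $p_e^{\rm RL}(\Delta)=\Theta\big(\Delta^{L-1}p_e^*(\Delta)\big)$.

(b) On any two-hop network of Section II,
$$\limsup_{\Delta\to\infty}-\frac1\Delta\ln p_e^{\rm RL}(\Delta)\le\Big(1-\frac K{N_1q_1}\Big)\ln\frac1{1-q_0}.\tag{8}$$
For suitable parameters, the right side is an arbitrarily small fraction of $E$.

The proof is in Appendix D.

*Example 1.* Let $K=4$, $(N_0,q_0)=(100,0.3)$ and $(N_1,q_1)=(6,0.9)$. Then $E_0\approx0.223$ and $E=E_1\approx0.201$, while (8) is below $0.093$. For sufficiently small target error probabilities, the RLSC needs more than twice the delay of the code in Definition 4.

## VIII. Conclusion

In the large-field model, a fixed line of erasure links supports streaming with the exponent of its worst hop. With two hops, a unique bottleneck, or equal packet lengths, it also attains the optimal error probability of that hop up to a constant factor. RLSCs can miss both targets, and deliberate detention at the relays recovers the loss.

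We have not determined the polynomial factor when $b\ge2$ and the hypothesis of Theorem 3 fails. There our bounds differ by $\Delta^{b-1}$. We have also not optimized the constants, which depend on $L$.

## Appendix A: Proof of Lemma 1

Part (a) follows from (4).

We use the cycle lemma [16] in this form: an integer sequence with sum $h\ge1$ has between $1$ and $h$ cyclic shifts whose partial sums are all positive. To see this, extend the sequence periodically. The good shifts are the indices $i$ with $Y_j>Y_i$ for all $j>i$. The last minimum of $Y$ is one of them. The values of $Y$ at good indices increase strictly, and $Y_{i+n}=Y_i+h$, so there are at most $h$ per period.

By Stirling's formula, $Q(Y_n=h)\le Cn^{-1/2}$ for all $h$, and $Q(Y_n=h)\ge cn^{-1/2}$ for the attainable $h\in[1,N_l]$. The cycle lemma now gives (d), and also $Q(Y_1,\dots,Y_n>0,\ Y_n\le h)\le Ch^2n^{-3/2}$. Prepending one positive step yields
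$$Q(Y_0,\dots,Y_n\ge0,\ Y_n\le h)\le C(1+h)^2(1+n)^{-3/2}.\tag{9}$$
The same holds for $-Y$.

For (b), split at a time $J$ at which $Y$ is minimal. For fixed $J$, the walks $Y_{J-i}-Y_J$ and $Y_{J+i}-Y_J$ are independent. Both must stay nonnegative and end at height at most $r+h+\gamma\ln(1+\min(J,n-J))$. By (9), the probability is at most
$$C(1+r+h)^4\sum_{J=0}^n\frac{\ln^4(2+\min(J,n-J))}{(1+J)^{3/2}(1+n-J)^{3/2}}\le\frac{C(1+r+h)^4}{(1+n)^{3/2}}.$$
For (c), apply (4) and (b), and sum over the values $Y_n\ge-r$. ∎

## Appendix B: Proof of Lemma 2

Take $\Delta$ so large that $E'\ge E-\delta/2$. For $\psi\in\{g_1,g_2\}$ and real $n,x\ge0$,
$$\psi(w-n+x)\le C\psi(w)\,e^{(E+\delta)n-Ex/2}.\tag{10}$$

If $a_1(t)=n$, then by (2) the walk of hop $0$ from time $t-n$ stays nonnegative for $n$ steps. Lemma 1(c), summed over $n\ge w$, gives $f_1(w)\le Cg_1(w)$.

**Profile 1.** Lemma 1(c) with $r=K(1+\eta n)$ gives $\pi_y(n)\le Ce^{-(E+2\delta)n}$. By (10), the sum of $\psi(y)$ over $y\ge w-n-1+\eta k$ is at most $C\psi(w)e^{(E+\delta)n-E\eta k/2}$. The remaining sums over $n$ and $k$ in (6) converge.

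**Profile 2.** Lemma 1(c) with $r=K(1+n/\Delta)$ gives $\pi_y(n)\le Cg_1(n)$. Since $(1+y)^{-3/2}$ is summable,
$$\sum_{y=0}^mg_1(y)g_1(m-y)\le Cg_1(m).\tag{11}$$
By (10), summing over $m\ge w-1+k/\Delta$ gives at most $Cg_1(w)e^{-Ek/(2\Delta)}$. The sum over $k$ costs a factor $C\Delta$.

**Profile 3.** Summing one period at a time and using $E\gamma/2\ge2$, we obtain, uniformly in $y$,
$$\sum_{k\ge0}e^{-E\varphi_y(k)/2}\le\sum_{i\ge0}e^{-Ei/2}\cdot2\sum_{j\ge0}(1+j/\gamma)^{-2}\le C.\tag{12}$$
For $j\le n$ we have $\operatorname{dist}(j,z\mathbb Z)\le\min(j,n-j)+|n-z|$ and $j/z\le1+|n-z|/z_0$. So Lemma 1(c) applies with barrier constant $K\gamma$ and
$$r=K\big(2+\gamma\ln(1+|n-z|)+|n-z|/z_0\big).$$
As $2\theta K/z_0\le\delta/2$ and $1+z\le(1+n)(1+|n-z|)$, it gives
$$\pi_y(n)\le Cg(z)\,\omega(n-z).$$

First let $y\le\Delta-z_0$, so that $z=\Delta-y$. The constraint in (6) reads $n-z\ge w-\Delta-1+\varphi_y(k)$. The sum over $n$ is at most $Cg(z)\omega(w-\Delta)e^{-E\varphi_y(k)/2}$. Sum over $k$ by (12), and over $y$ by (11) and $g\le g_1$. These terms contribute at most $C\Lambda g_2(w)$.

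Next let $y>\Delta-z_0$. Then $\pi_y(n)\le Ce^{-(E-\delta)n}$, and by (12) the sums over $n$ and $k$ give at most $Ce^{-(E-\delta)(w-y)}$. Also $g_1(y)\le Cg(\Delta)e^{-(E-\delta/2)(y-\Delta)}$. The sum over $y$ is at most $C\Lambda g(\Delta)e^{-(E-\delta)(w-\Delta)}\le C\Lambda g_2(w)$. ∎

## Appendix C: Proofs of Lemmas 3 and 4

All hops have the same parameters $N,q,E,\theta$. Put $\mu=Nq-K>0$.

*Proof of Lemma 3:* We use induction on $l$, starting from $a_0=\bar a_0=0$. Suppose that $a_l$ has a uniform exponential tail. So does $\lambda_l(i)$, because $\lambda_l(i)\ge j$ implies $a_l(i+j-1)\ge j$. For $k\ge1$,
$$\Pr(d_l(t)\ge k)\le\sum_i\Pr\big(\lambda_l(i)\ge(k+|t-i-\Delta|)^2\big)\le Ce^{-ck^2}.$$
If $\bar a_l(t)\ge y$, then $d_l(t)\ge y/2$ or $a_l(t-\lfloor y/2\rfloor)\ge y/2$. Hence $\bar a_l$ also has a uniform exponential tail. It is independent of hop $l$, so (1), (3) and Lemma 1(a) give
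$$\Pr(a_{l+1}(t)\ge y)\le\sum_{n+a\ge y}Ce^{-ca}\min\big(1,e^{-En+\theta Ka}\big).$$
Use $\min(1,x)\le x^\rho$ with $\rho=\min(1,c/(2\theta K))$. The sum is then exponentially small in $y$. ∎

*Proof of Lemma 4:* Put $\epsilon_0=\min(1/8,E/(16\theta K))$. We will choose, in this order, a small $\epsilon_1\le\min(1/8,1/(2L))$, a small $\epsilon_2\le1/N$, and a large $M_0$. Then $\Delta$ is taken large.

**Step 1: tracing an error backwards.** Suppose $a_L(u)>\Delta$. Let $t_0=P_L(u)$, let $t^*=t_0+1+\Delta$ be the deadline of $\mathbf s(t_0+1)$, and put $D=u-t^*\ge0$.

Set $u_L=u$. For $l=L-1,\dots,0$, let $\sigma_l$ be the last clear time of hop $l$ up to $u_{l+1}$, and let $u_l=\tau_l(\sigma_l)$. We call these times the *trace*. By Proposition 1, $P_l(u_l)=t_0$ for all $l$, and $u_0=\sigma_0=t_0$.

The interval $(t_0,u]$ splits into *segments* $J_l=(\sigma_l,u_{l+1}]$ and *gaps* $(u_l,\sigma_l]$. The cells of $J_l$ are the $(l,j)$ with $j\in J_l$. Let $k_l$ be the gap lengths and $k=\sum_lk_l$.

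Let $Y$ be the walk with $Y(t_0)=0$ whose increments are $K$ in the gaps and $\xi_l(j)$ on $J_l$. By (2), $Y(j)=I_{l+1}(j)$ on $J_l$. Thus $Y\ge0$, and $h:=Y(u)=I_L(u)$.

We have $k_l\le d_l(\sigma_l)\le\sqrt\Delta$ for each relay. If $k_l>0$, then timeslot $u_l+1$ is not urgent, so $u_l-t_0<\Delta/2$. In that case $\sigma_l\le t_0+3\Delta/4$, and $d_l(\sigma_l)$ is determined by time $t_0$.

Let $m$ be the first index with $|J_m|\ge\epsilon_1\Delta$. It exists because the segments have total length at least $\Delta/2$. Put
$$X=\sigma_m-t_0,\qquad Z=u-u_{m+1},\qquad M=X+Z.$$
For large $\Delta$ we have $X+k\le2L\epsilon_1\Delta$.

Now fix a possible trace and a value of $h$, and let $\mathcal A$ be the event that they occur. We will prove
$$\Pr(\mathcal A)\le Cg(\Delta)(1+M+h)^4e^{-c(D+h+\sqrt M)}.\tag{13}$$
At most $L(M+1)^{2L}$ traces have given values of $D$ and $M$. Summing (13) over $D$, $h$ and $M$ therefore proves the lemma.

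**Step 2: the basic estimate.** The event $\mathcal A$ implies the following two events.

- $\mathcal G$: $d_l(\sigma_l)\ge k_l$ whenever $k_l>0$. It is determined by time $t_0$, and $\Pr(\mathcal G)\le Ce^{-ck^2}$ by Lemma 3.
- $\mathcal W$: the partial sums of the weights of $J_m$ stay at least $-KX$ and end at most $h+NZ$.

Tilt the cells of all segments, and no others. Lemma 1(b) gives $Q(\mathcal W)\le C(1+M+h)^4\Delta^{-3/2}$. On $\mathcal A$, the likelihood ratio from (4) is $e^{-E(\Delta+1+D-k)-\theta(h-Kk)}$.

Let $\mathcal F$ be any event determined by cells after time $t_0$ other than those of $J_m$. It is independent of $\mathcal G$ and $\mathcal W$, so
$$\Pr(\mathcal A\cap\mathcal F)\le Cg(\Delta)(1+M+h)^4e^{-ED-\theta h-k}\,Q(\mathcal F).\tag{14}$$
With $\mathcal F$ the sure event, this proves (13) unless
$$M>M_0\quad\text{and}\quad D+h+k<\epsilon_2\sqrt M.\tag{15}$$
Assume (15) from now on. Since $M\le\Delta+1+D$, we have $M\le2\Delta$.

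**Step 3: a large age upstream.** Let $\mathcal H$ be the event that $a_m(j)\ge\epsilon_0\Delta$ for some $j\in[t_0,t^*]$. It depends only on the hops before $m$.

On $\mathcal A$, the segments $J_m,\dots,J_{L-1}$ have at least $\Delta-X-k$ cells, of total weight at least $-K(X+k)$. By independence, Lemma 3 and Lemma 1(a),
$$\Pr(\mathcal A\cap\mathcal H)\le C\Delta e^{-c_0\epsilon_0\Delta}\,e^{-E\Delta+2L(E+\theta K)\epsilon_1\Delta}\le Ce^{-(E+c)\Delta}$$
for small $\epsilon_1$. Since $D+h+\sqrt M\le3\sqrt\Delta$, this is within the bound (13).

**Step 4: a detention must have been cancelled.** Let $l=m$ if $X\ge M/2$, and $l=m+1$ otherwise. Node $r_l$ is a relay, because $X=0$ when $m=0$ and $Z=0$ when $m=L-1$.

In the first case $u_l-t_0=X-k_m\ge M/4$, and in the second $u_l-t_0\ge\epsilon_1\Delta$. Since $P_l(u_l)=t_0$, we have $\lambda_l(t_0+1)\ge u_l-t_0$. In both cases, (7) gives
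$$d_l(t^*)\ge\big\lfloor\sqrt{\epsilon_1M/2}\big\rfloor.$$
On the other hand, $V_L(t^*)\subseteq U_l(t^*)\subseteq S(\tau_l(t^*))$, and the debt falls by at most $N$ per timeslot. Hence
$$t^*-\tau_l(t^*)\le I_L(t^*)\le h+ND\le N\epsilon_2\sqrt M.$$
For small $\epsilon_2$ and large $M_0$, this is less than $d_l(t^*)$. So $\tau_l(t^*)$ is an urgent timeslot. With $j=\tau_l(t^*)-1$, we obtain
$$a_l(j)\ge\Delta/2,\qquad t^*-\sqrt M-1\le j\le t^*.$$
If $l=m$, this implies $\mathcal H$, and Step 3 finishes the proof.

**Step 5: the case $l=m+1$.** Here $Z>M/2$, so $j\ge j_0:=u_{m+1}+\lceil Z/2\rceil$ for large $M_0$. Let $\sigma$ be the last clear time of hop $m$ up to $j$. Either $\sigma=\sigma_m$ or $\sigma>u_{m+1}$.

If $\sigma=\sigma_m$, then (2) gives $Y(u_{m+1})+W_m(u_{m+1},j_0]\ge0$. Also $Y(u_{m+1})+\sum_{i>m}W_i(\sigma_i,u_{i+1}]\le h$. So the following event occurs:
$$\mathcal F_1:\quad W_m(u_{m+1},j_0]-\sum_{i>m}W_i(\sigma_i,u_{i+1}]\ge-\sqrt M.$$
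The left side is a sum of at most $2M$ independent bounded terms. Its first part is untilted and its second part is tilted, so its mean under $Q$ is at most $-\mu M/4$. Hoeffding's inequality gives $Q(\mathcal F_1)\le Ce^{-cM}$.

If $\sigma>u_{m+1}$ and $\mathcal H$ fails, then
$$\bar a_m(\sigma)=\sigma-\tau_m(\sigma)+a_m(\tau_m(\sigma))\le2\epsilon_0\Delta.$$
By (1) and (3), some subinterval of $(u_{m+1},t^*]$ of length at least $\Delta/4$ has weight at least $-2K\epsilon_0\Delta$ on hop $m$. Call this event $\mathcal F_2$. Its cells are untilted, so Lemma 1(a) gives $Q(\mathcal F_2)\le C\Delta^2e^{-E\Delta/8}\le Ce^{-cM}$.

Thus $\mathcal A\subseteq\mathcal H\cup\mathcal F_1\cup\mathcal F_2$. Step 3, together with (14) for $\mathcal F_1$ and $\mathcal F_2$, proves (13). ∎

## Appendix D: Proof of Theorem 4

A *cut* from time $v_0$ to time $v_L$ is a sequence $v_0\le\dots\le v_L$. Its cells are the $(l,j)$ with $v_l<j\le v_{l+1}$, and its weight is the sum of their weights.

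For the RLSC, Proposition 1(a) reads $I_{l+1}(t)=\max\{I_{l+1}(t-1)+\xi_l(t),I_l(t)\}$. So every cut ending at $u$ has weight at most $I_L(u)$. The trace of Appendix C now has no gaps. It is a cut of weight exactly $I_L(u)$ that starts at $P_L(u)$.

Shift time so that the message under study arrives in timeslot $1$, and put $n=\Delta+1$. It follows that *the message fails if no heaviest cut ending at $n$ starts after time $0$.*

**Part (a), upper bound.** There are at most $(j+1)^{L-1}$ traces of length $j$. By Lemma 1(c), the walk along each stays nonnegative with probability at most $Cg(j)$. Summing over $j>\Delta$ gives $p_e^{\rm RL}\le C\Delta^{L-1}g(\Delta)$.

**Part (a), lower bound.** Consider the cuts $\mathbf v$ with $v_0=0$, $v_L=n$ and $|v_l-ln/L|\le n/(4L)$. For large $n$ there are at least $cn^{L-1}$ of them. Let $Y$ be the walk along $\mathbf v$. For a large constant $B$, let $\mathcal A_{\mathbf v}$ be the event that the following four conditions hold.

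1. $Y_1,\dots,Y_n>0$, $Y_n\le N$, and $\sum_{j=1}^ne^{-\theta Y_j}\le B$.
2. $W_{l-1}(v_l-k,v_l]\ge-B-\mu k/3$ for $l\in[1,L-1]$ and $k\in[0,v_l-v_{l-1}]$.
3. $W_{l-1}(v_l,v_l+k]\le B-2\mu k/3$ for $l\in[1,L-1]$ and $k\in[0,n-v_l]$.
4. For each $j\in[1,n]$, every cut that ends at $j$ and avoids the cells of $\mathbf v$ has weight less than $Y_j$.

*Each $\mathcal A_{\mathbf v}$ causes a failure.* Take a cut that starts after $0$ and ends at $n$. Replace its part before its first common cell with $\mathbf v$ by the initial part of $\mathbf v$. If there is no common cell, replace all of it. By condition 4, the result is a strictly heavier cut.

*Only boundedly many $\mathcal A_{\mathbf v}$ occur together.* Suppose that $\mathcal A_{\mathbf v}$ and $\mathcal A_{\mathbf v'}$ occur and that $k=v'_l-v_l>0$. Since $v'_{l-1}\le v_l$, conditions 2 and 3 give
$$-B-\mu k/3\le W_{l-1}(v_l,v'_l]\le B-2\mu k/3.$$
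Hence $k\le6B/\mu$.

It remains to show that $\Pr(\mathcal A_{\mathbf v})\ge cg(\Delta)$. Tilt the cells of $\mathbf v$, and let $\mathcal P$ be the event of Lemma 1(d), so that $Q(\mathcal P)\ge cn^{-3/2}$. Splitting at time $j$ and using Lemma 1(b) twice,
$$\mathbb E_Q\Big\{\mathbf 1_{\mathcal P}\sum_je^{-\theta Y_j}\Big\}\le C\sum_{j=1}^n\sum_{h\ge1}\frac{h^8e^{-\theta h}}{(1+j)^{3/2}(1+n-j)^{3/2}}\le Cn^{-3/2}.$$

Suppose that $\mathcal P$ holds and condition 2 fails for some $(l,k)$. Delete those $k\le3n/4$ steps. The remaining walk is independent of them, stays at least $-Nk$, and ends at most $N(k+1)$. By Lemma 1(b), this case has $Q$-probability at most
$$Cn^{-3/2}\sum_{k\ge1}(1+k)^4\,Q(Y_k<-B-\mu k/3).$$
By Hoeffding's inequality, the sum tends to $0$ as $B\to\infty$. Together with Markov's inequality, this shows that conditions 1 and 2 have joint $Q$-probability at least $cn^{-3/2}$ for large $B$. By (4), their true probability is at least $cg(\Delta)$.

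Now fix the weights on $\mathbf v$ so that conditions 1 and 2 hold. Conditions 3 and 4 are decreasing events in the other weights, and condition 3 has probability at least $1/2$ for large $B$.

In an untilted array, some cut ending at a given time $j$ has weight at least $y$ with probability at most
$$\sum_{k\ge0}(k+1)^{L-1}e^{-Ek-\theta y}\le Ce^{-\theta y}.$$
Choose an integer $y_0$ that makes this at most $1/2$. With probability at least $q^{Ly_0}/2$, all cuts ending at $j-y_0$ weigh less than $y_0$ and all packets in $(j-y_0,j]$ are delivered. No cut ending at $j$ then has positive weight.

These two estimates show that the $j$-th requirement in condition 4 has probability at least $\exp(-Ce^{-\theta Y_j})$. Decreasing events of independent variables are positively correlated, by Harris's inequality [17]. So conditions 3 and 4 hold together with probability at least $e^{-CB}/2$. Hence $p_e^{\rm RL}\ge c\Delta^{L-1}g(\Delta)$, and Theorem 3 gives (a).

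**Part (b).** Fix $\alpha$ with $1-K/(N_1q_1)<\alpha<1$, and put $x=\lceil\alpha n\rceil$. Condition on hop $0$ being erased throughout $[1,x]$, which has probability $(1-q_0)^x$.

A cut starting in $[1,x]$ becomes heavier when it is extended back to time $0$ along hop $0$. The cut $(0,x,n)$ has mean weight $\kappa n+O(1)$, where $\kappa=K-(1-\alpha)N_1q_1>0$. The $O(n^2)$ cuts that start after $x$ have nonpositive mean weight. By Hoeffding's inequality, all of them are lighter than $(0,x,n)$ with probability tending to one. The message then fails. Letting $\alpha$ decrease to $1-K/(N_1q_1)$ proves (8).

Finally, choose $q_0=1-e^{-E_1}$ and let $N_0\to\infty$, so that $E_0\to E_1$. The ratio of the right side of (8) to $E$ tends to $1-K/(N_1q_1)$. This is arbitrarily small when $q_1$ is close to $K/N_1$. ∎
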